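# Optimal Convex Histograms in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the least integrated mean squared error of a histogram in $R^d$, $d\ge2$, whose bins are arbitrary convex sets of shrinking diameter. The density is twice continuously differentiable and satisfies a summability condition; its contours may be saddle shaped or flat. To first order the least error is $n^{-4/(d+5)}$ times an integral of the curvature of the contours, up to factors that depend on neither the density nor the dimension. We identify the exact leading coefficient, in terms of universal tiling constants, for the worst case over small $C^2$ neighborhoods of the density. The same coefficient is exact at the density itself under a stronger bound on the diameters. A sample-splitting rule attains it. When nearly all bins are rectangles the coefficient has a closed form, and it is larger by a factor of order $d$.

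**Key Words:** Density Estimation; Multivariate Histograms; Convex Partitions; Bordered Hessian.

## 1. Introduction

Anyone who bins a multivariate sample has to decide what the bins will look like. On the line only their lengths are at issue. Scott(1979) found the best common length, and Kogure(1987) found the least error when the lengths may vary. In several dimensions a bin also has a shape and an orientation. Terrell(1985) optimized over all affine images of the cubical grid and obtained the asymptotic error

$$\Big(1+\frac d2\Big)6^{-d/(d+2)}(\det I_f)^{1/(d+2)}\,n^{-2/(d+2)},\qquad I_f=\int\nabla f\,\nabla f^T .$$

Scott(1988) compared other tilings of the plane, Hüsemann and Terrell(1991) studied variable bivariate rectangles, and Klemelä(2009) selected dyadic partitions from the data. None of these devices improves the exponent for a general smooth density.

The reason is that a good bin should follow the contour through it, being thin across the contour and wide along it. Approximation theorists have exploited this. Kochurov(1995) in the plane, and Davydov(2012) in general, showed that step functions on $N$ convex cells approximate a smooth function to order $N^{-2/(d+1)}$. Davydov, Kozynenko and Skorokhodov(2020) extended this to wider Sobolev classes. They also describe the known lower bound, which assumes a point where the Hessian is definite. Balancing their order against a variance of order $N/n$ gives the upper bound $O(n^{-4/(d+5)})$, so we do not claim this exponent as new. But these results do not say what takes the place of $\det I_f$, what the constant is, or how it grows with the dimension.

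This paper addresses those questions in every dimension $d\geq 2$, for $C^2$ densities whose derivatives through second order are summable over unit cubes. The matrix $I_f$ gives way to an integral $J(f)$ of the bordered Hessian determinant. For convex bins of shrinking diameter, the normalized least error is asymptotically between two absolute multiples of $J(f)$. For analytic densities, among others, no restriction on diameters is needed for this. We find the exact coefficient $\Lambda(f)$ in the local worst-case sense, and at $f$ itself when the bins shrink fast enough.

The main difficulty appears only for $d\ge3$, where a contour may be a saddle. A bin can then be stretched along a direction of zero curvature until the quadratic Taylor expansion no longer describes the density on it. Our central tool, Lemma 2, is a variance inequality for small convex bins of every shape, with a constant bounded below independently of $d$.

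## 2. Convex Histograms

Throughout, $d\ge2$ and
$$m=d-1,\qquad D=\frac{d+1}2,\qquad t=n^{-2/(d+5)},\qquad\text{so that}\quad \frac1n=t^{D+2}.$$
For $g\in C^2(R^d)$ and a cube $Q$ of the integer grid, let $M_Q(g)=\max_Q(|g|+|\nabla g|+\|\nabla^2g\|)$, and put $\|g\|=\sum_QM_Q(g)$. Let $\mathcal F$ be the class of densities with $\|f\|<\infty$. It contains all compactly supported $C^2$ densities and all finite normal mixtures. For $f\in\mathcal F$ put
$$\omega(r)=r+\sup_{|x-x'|\le r}\|\nabla^2f(x)-\nabla^2f(x')\|.$$
This function is subadditive and tends to zero with $r$.

A **mesh** is a countable family of convex bodies, the bins, that have disjoint interiors and cover $R^d$ up to a null set. Its **width** is the supremum of their diameters. The histogram of a sample of size $n$ equals $\nu_C/(n|C|)$ on a bin $C$ containing $\nu_C$ observations. Let $f_C$ and $\sigma_C(f)^2$ be the mean and variance of $f$ under the uniform law on $C$. Since the counts are binomial,

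$$IMSE=\sum_CS(C)-\frac1n\sum_C|C|f_C^2,\qquad S(C)=|C|\,\sigma_C(f)^2+\frac{f_C}n. \tag{1}$$

The subtracted term is at most $n^{-1}\int f^2=o(t^2)$, so we may work with the **cost** $\sum S(C)$. Let $R_n(f,h)$ be the infimum of $IMSE$ over meshes of width at most $h$, where $h=\infty$ is allowed.

**Def:** The **contour information** of $f$ is
$$J(f)=\int\rho,\qquad \rho=(f^2|B|)^{2/(d+5)},\qquad B=\det\begin{pmatrix}0&\nabla f^T\\ \nabla f&\nabla^2f\end{pmatrix}.$$

Where $\nabla f\ne0$ we have $B=-|\nabla f|^2\det H$, with $H$ the restriction of the Hessian to $\nabla f^\perp$. Thus $|B|$ is $|\nabla f|^{d+1}$ times the absolute Gauss curvature of the contour. If $B\ne0$, then $f>0$, and we define the **index** $j(x)$ as the smaller of the numbers of positive and negative eigenvalues of $H$. Saddles are the points with $j>0$. The integral $J(f)$ is finite, because $\rho$ is at most a multiple of $M_Q(f)^{(2d+6)/(d+5)}$ on $Q$.

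**Def:** A **pattern** is a partition of a prism $\Omega=Y\times I$ into finitely many convex bodies, where $Y\subset R^m$ is a parallelepiped and $I$ is an interval. Its **rate** for a function $P$ and a price $\phi>0$ is
$$|\Omega|^{-1}\sum_C\big(\phi+|C|\,\sigma_C(P)^2\big).$$
For $0\le j\le m/2$, let $\kappa_{d,j}$ be the infimum of the rates for price $1$ and the function
$$P_j(y,z)=z+q_j(y),\qquad q_j(y)=\tfrac12\Big(\sum_{i>j}y_i^2-\sum_{i\le j}y_i^2\Big).$$
Put $\lambda(x)=\kappa_{d,j(x)}\rho(x)$, with $\lambda=0$ where $B=0$, and let $\Lambda(f)=\int\lambda$.

The index is locally constant on $\{B\neq0\}$, so $\lambda$ is continuous. For $P=az+\frac12y^THy$, with $a\ne0$ and $H$ nonsingular of index $j$, the infimum of the rates at price $\phi$ is

$$\kappa_{d,j}\,(\phi^2a^2|\det H|)^{2/(d+5)}. \tag{2}$$

To see this, change $y$ and $z$ linearly so that $P=\pm sP_j$. The Jacobian is $s^D/(|a||\det H|^{1/2})$. If $s^{D+2}=\phi|a||\det H|^{1/2}$, every rate becomes $s^2$ times the corresponding rate for $P_j$. If $H$ is singular the infimum is zero: use one cell, very long in a null direction of $H$ and short in the others.

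We begin with the error of a single bin. For $l=j+1$ and $p=d-1-2j$, define $\gamma_{d,j}<1$ by
$$\gamma_{d,j}^D=\Big(\frac{l}{\pi e^2(d+4)}\Big)^{l}\Big(\frac{p}{2\pi e(d+2)}\Big)^{p/2},$$
where the last factor is $1$ if $p=0$. Since $l+p/2=D$, comparison of the weighted geometric and harmonic means gives

$$\gamma_{d,j}\ge\frac{D}{\pi e^2(d+4)+\pi e(d+2)}\ge\frac1{116}. \tag{3}$$

**Lemma 1:** Write points of $R^d$ as $(x,w,y)\in R^k\times R^p\times R^l$, where $l=k+1$. Let $C$ be a convex body with projection $A$ on the $x$-space, and let
$$P=y\cdot U(x)\pm\tfrac12|w|^2+w\cdot v(x)+\psi(x),$$
with $v,\psi$ continuous and $U$ continuously differentiable. Suppose that $(s,x)\mapsto sU(x)$ is one-to-one on $(0,\infty)\times A$, and that $|\det[U,\partial_xU]|\ge\mu>0$ on $A$. Then
$$\sigma_C(P)^D\ge\gamma_{d,k}^D\,\mu\,|C|.$$

**Proof:** Let $X=(x,w,y)$ be uniform on $C$, and put $\sigma=\sigma_C(P)$. Let $K\subset R^l$ be a $y$-section of $C$ of largest volume, lying over $(x_0,w_0)$. Write $\mathcal H$ for differential entropy, which is zero for an absent variable. By the chain rule,

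$$\log|C|\le \mathcal H(x)+\mathcal H(w\mid x)+\log|K|. \tag{4}$$

First we move $X$ in the $y$ direction. Let $\alpha=2/(d+4)$ and $\bar x=(1-\alpha)x+\alpha x_0$. Choose measurably points $y_+(\bar x)$ and $y_-(\bar x)$ of $K$ that maximize and minimize $y\cdot U(\bar x)$. Put
$$X_\pm=(1-\alpha)X+\alpha\,(x_0,w_0,y_\pm(\bar x)).$$
These points lie in $C$. Each arises from $X$ by a homothety followed by a translation of each $y$-section, so its density is at most $(1-\alpha)^{-d}/|C|$. The two points have the same $x$ and $w$ coordinates. Hence $P(X_+)-P(X_-)=\alpha W(U(\bar x))$, where $W$ is the support function of $K-K$, and

$$\alpha\,\big(E\,W(U(\bar x))^2\big)^{1/2}\le2(1-\alpha)^{-d/2}\sigma. \tag{5}$$

Let $\beta_l$ be the volume of the unit ball of $R^l$. The Blaschke–Santaló inequality states that $|L||L^\circ|\le\beta_l^2$ for an origin-symmetric convex body $L$ and its polar. The Brunn–Minkowski inequality gives $|K-K|\ge2^l|K|$. For both see Schneider(2014). The polar body $\{W\le1\}$ of $K-K$ contains the points $sU(x)$ with $x\in A$ and $0<s\le1/W(U(x))$. This parametrization is one-to-one, with Jacobian at least $\mu s^k$ in absolute value. Therefore
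$$\frac\mu l\int_AW(U(x))^{-l}dx\le\frac{\beta_l^2}{2^l|K|}.$$
Stirling's inequality gives $l\beta_l^2\le(2\pi e/l)^l$. By Jensen's inequality the integral is at least $\exp\{\mathcal H(\bar x)-l\,E\log W(U(\bar x))\}$, and $\mathcal H(\bar x)=\mathcal H(x)+k\log(1-\alpha)$. Consequently
$$\exp E\log W(U(\bar x))\ge(1-\alpha)\frac l{\pi e}\big(\mu|K|e^{\mathcal H(x)}\big)^{1/l}.$$
Combining this with (5) and $(1-\alpha)^{1+d/2}\ge1/e$, we obtain

$$\sigma^l\ge\Big(\frac l{\pi e^2(d+4)}\Big)^l\mu|K|e^{\mathcal H(x)}. \tag{6}$$

Now suppose $p>0$, and condition on $x$. The vector $(w,y)$ is uniform on a convex body of dimension $r=p+l\le d$, with centroid $c$. Write it as $c+R\Theta$, where $c+\Theta$ is on the boundary and $R$ is independent of $\Theta$, with density $rR^{r-1}$ on $[0,1]$. Then $E\Theta=0$. So the conditional mean of $P$ given $x$ and $R$ is a constant $\pm\frac12R^2E|\Theta_w|^2$. The standard deviation of $R^2$ is $2ER^2/\sqrt{r(r+4)}$. It follows that
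$$\operatorname{Var}(P\mid x)^{1/2}\ge\frac{E(|w-c_w|^2\mid x)}{d+2}\ge\frac{p}{2\pi e(d+2)}e^{2\mathcal H_x/p}.$$
Here $\mathcal H_x$ is the entropy of $w$ at the given $x$, and we have used the fact that the spherical normal law has the largest entropy for a given second moment. Averaging over $x$ and applying Jensen's inequality gives

$$\sigma^{p/2}\ge\Big(\frac p{2\pi e(d+2)}\Big)^{p/2}e^{\mathcal H(w\mid x)}. \tag{7}$$

Multiply (6) by (7), and use (4). **Q.E.D.**

The arbitrary functions $v$ and $\psi$ absorb the behavior of a density along a stretched bin, as we now show.

**Lemma 2:** Let $f$ be $C^2$ near a point $x_0$ at which $B\ne0$ and the index is $j$. For any sequence of convex bodies $C$ shrinking to $x_0$,
$$\liminf\frac{\sigma_C(f)}{(|B(x_0)|^{1/2}|C|)^{1/D}}\ge\gamma_{d,j}.$$

**Proof:** Put $\tau=|C|^{1/D}$. Passing to a subsequence, we may suppose that the ratio converges to its lower limit and that $\sigma_C(f)=O(\tau)$. By John's ellipsoid theorem, $C$ contains a rectangle whose concentric dilate by $d^{3/2}$ contains $C$. Take coordinates along its edges, with the origin at its center. The edge lengths $a_1,\dots,a_d$ have a product of exact order $\tau^D$.

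Along a further subsequence the coordinate frames converge, and each $a_i/\sqrt\tau$ tends to infinity, to a positive finite limit, or to zero. Call the coordinate long, medium or short accordingly. Denote the three groups by $x,w,y$, and their sizes by $k,p,l$. Number the border of the bordered Hessian by $0$, put $a_0=1$, and count this index as long.

Let $\bar G$ be the average of the bordered Hessian against a fixed smooth probability density of compact support in the open unit cube, rescaled to the rectangle. Then $\bar G\to G$, the bordered Hessian at $x_0$ in the limiting frame. Integration by parts against $f-f_C$ and the Cauchy–Schwarz inequality give
$$|\bar G_{ii'}|=O\big(\tau/(a_ia_{i'})\big),\qquad 0\le i,i'\le d.$$
Thus the $k+1$ long rows of $G$ vanish outside the $l$ short columns. As $G$ is nonsingular, $k+1\le l$.

On the other hand, the matrices $(a_ia_{i'}\bar G_{ii'}/\tau)$ are bounded, and their determinants are bounded away from zero. In any limit of them, the $l$ short rows vanish outside the $k+1$ long columns. So $l=k+1$, and in the order long, medium, short,
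$$G=\begin{pmatrix}0&0&N\\0&\Gamma&*\\N^T&*&*\end{pmatrix},\qquad |B(x_0)|=(\det N)^2|\det\Gamma|.$$
The form $G$ is the sum of $l$ hyperbolic planes and $\Gamma$. It is also the sum of one hyperbolic plane and $H$. Hence $\Gamma$ has index $j-k$.

On $C$ we have $|w|=O(\sqrt\tau)$ and $|y|=o(\sqrt\tau)$. Expanding about $(x,0,0)$ in $w$ and $y$ only, we get
$$f=\psi(x)+w\cdot v(x)+y\cdot U(x)+\tfrac12w^T\Gamma w+o(\tau)$$
uniformly. The function $U(x)=\nabla_yf(x,0,0)$ satisfies $[U,\partial_xU]\to N^T$ uniformly. Moreover $sU(x)-s'U(x')$ is the product of a matrix near $N^T$ with the vector $(s-s',s'(x-x'))$. So $(s,x)\mapsto sU(x)$ is eventually one-to-one for $s>0$.

Make a linear change $w\mapsto(x',y',w')$ that turns $\frac12w^T\Gamma w$ into $x'\cdot y'\pm\frac12|w'|^2$, with $x',y'\in R^{j-k}$. This multiplies volumes by $|\det\Gamma|^{1/2}$. Join $x'$ to $x$ and $y'$ to $y$. The coefficient of $(y,y')$ is then $(U(x),x'+v_1(x))$ for some $C^1$ function $v_1$. This map inherits the one-to-one property, and has the same determinant as $U$ in the sense of Lemma 1. That lemma, with $j$ in place of $k$, gives
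$$(\sigma_C(f)+o(\tau))^D\ge\gamma_{d,j}^D\,(|\det N|-o(1))\,|\det\Gamma|^{1/2}|C|.$$
This is the assertion. **Q.E.D.**

**Lemma 3:** For all $d$ and $j$ we have $\gamma_{d,j}^2\le\kappa_{d,j}\le3/2$. As $d\to\infty$,
$$\gamma_{d,0}^2\to\frac1{4\pi^2e^2},\qquad \limsup\kappa_{d,0}\le\frac1{24e^2}.$$

**Proof:** After a rotation of $y$, the function $P_j$ has the form in Lemma 1, with $k=j$, $U(x)=(1,x)$ and $\mu=1$. A cell therefore costs at least $|C|^{-1}+\gamma_{d,j}^2|C|^{2/D}\ge\gamma_{d,j}^2$ per unit volume. The limit of $\gamma_{d,0}$ follows from its definition.

For the upper bounds, take the product of independent Poisson–Voronoi tessellations of unit intensity in $R^j$ and $R^{m-j}$, and dilate it by $r$. Over a cell with nucleus $c$, cut the vertical column by the planes $z+\nabla q_j(c)\cdot y\in bZ$. On each piece, $P_j$ is a constant plus $z+\nabla q_j(c)\cdot y$ plus $q_j(y-c)$.

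Restrict this tiling to $[0,a]^m\times[0,a']$, and let first $a'$ and then $a$ tend to infinity. The expected number of cells meeting $[0,a]^m$ is asymptotic to $(a/r)^m$. On each piece, approximate the linear part by its midrange, and $q_j(y-c)$ by its expectation over the tessellation. Taking expectations of the rate gives
$$\kappa_{d,j}\le\frac1{br^m}+\frac{b^2}{12}+r^4(v_j+v_{m-j}).$$
Here $v_0=0$, and $v_p$ is the variance of half the squared distance to the nearest Poisson point in $R^p$. Thus $v_p=\frac14\beta_p^{-4/p}\operatorname{Var}(\xi^{2/p})$, with $\xi$ standard exponential.

We have $v_1=5/16$. For $p\ge2$, use $\beta_p^{-2/p}\le p/4$ and $|\xi^{2/p}-1|\le(2/p)\max(\xi-1,-\log\xi)$. The last maximum has second moment less than $3$, so $v_p\le3/16$. The choice $b=2$, $r=1$ now gives $\kappa_{d,j}\le3/2$.

Finally, $\beta_p^{-2/p}/p\to1/(2\pi e)$ and $\frac14p^2\operatorname{Var}(\xi^{2/p})\to\operatorname{Var}(\log\xi)=\pi^2/6$. Hence $v_p\to1/(24e^2)$. For $j=0$ take $b=1/d$ and $r^m=d^2$. **Q.E.D.**

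Next we assemble patterns into a mesh.

**Lemma 4:** Let $f\in\mathcal F$ and $\epsilon>0$. There is a $\delta>0$ such that, for all large $n$, every $g\in\mathcal F$ with $\|g-f\|\le\delta$ has a mesh of cost at most $(\Lambda(f)+\epsilon)t^2$. The mesh refines the integer grid. Uniformly in $g$, it has width $O(\sqrt t)$ and $O(t^{-D})$ bins in each unit cube. Outside a fixed bounded set it has at most $c_dt^{-D}$ bins in each unit cube, where $c_d$ depends only on $d$.

**Proof:** We start with the slicing construction of Davydov(2012). Let $V$ be a cube on which $g\le A$ and $|\nabla g|,\|\nabla^2g\|\le M$, and let $a\ge1$. Divide $V$ into equal cubes of side between $a\sqrt t/2$ and $a\sqrt t$. Slice each one at spacing $at$, perpendicular to the gradient at its center, or in any direction if that gradient vanishes. There are at most $c_d|V|a^{-d}t^{-D}$ bins, and $g$ varies by at most a multiple of $Ma^2t$ on each. The cost is therefore at most

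$$c_d'\,(M^2a^4+Aa^{-d})\,t^2|V|. \tag{8}$$

We claim that for almost every $x_0$ and every $\epsilon'>0$ there is an $\eta>0$ with the following property. If $g,\nabla g,\nabla^2g$ stay within $\eta$ of $f(x_0),\nabla f(x_0),\nabla^2f(x_0)$ on a cube $V$, then for large $n$, uniformly in $g$, the cube has a partition of cost at most $(\lambda(x_0)+\epsilon')t^2|V|$.

At almost every point where $\nabla f=0$ we also have $\nabla^2f=0$. At such a point the claim follows from (8), by taking $a$ large and then $\eta$ small.

Suppose then that $\nabla f(x_0)\ne0$. Take orthonormal coordinates $(y,z)$ with $z$ along this gradient, and put $P=|\nabla f(x_0)|z+\frac12y^THy$. By (2) and the remark after it, some pattern on a prism $Y\times I$ has rate $r_0<\lambda(x_0)+\epsilon'/2$ for $P$ at price $f(x_0)$. The constants implied below depend only on this pattern and on $x_0$.

Put $\theta=\sqrt\eta$, and tile space by translates of the block $\sqrt t\,(Y\times[0,\theta])$. Consider a block meeting $V$, and translate the coordinates to it. For large $n$, Taylor's theorem gives on its intersection with $V$
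$$g=\text{const}+\alpha z+\beta\cdot y+\tfrac12y^THy+O(\theta t),\qquad \alpha=|\nabla f(x_0)|+O(\eta),\quad\beta=O(\eta).$$
The change to $u=z+\beta\cdot y/\alpha$ preserves volume and convexity. In the coordinates $(y,u)$, stack vertical translates of the pattern scaled by $(\sqrt t,t)$. Intersect their cells with the block and with $V$.

On each copy, $g-P(y,u)$ varies by $O(\theta t)$. Discarding part of a cell cannot increase its squared error, so each copy costs at most $(r_0+O(\theta))t^2$ times its volume. The range of $u$ on the block has length $(\theta+O(\eta))\sqrt t$. Hence the copies that meet the block have total volume at most $1+O(\theta)$ times that of the block. The blocks meeting $V$ have total volume $|V|+o(1)$. Taking $\eta$ small proves the claim.

Now choose a finite union $T$ of unit cubes, outside which $\sum M_Q(f)<\epsilon_1$, and put $\epsilon'=\epsilon_1/|T|$. Almost every $x_0\in T$ lies in a dyadic cube in $T$ on which $f,\nabla f,\nabla^2f$ vary by less than $\eta(x_0)/2$ and $\lambda$ varies by less than $\epsilon'$. Finitely many disjoint cubes of this kind cover $T$ except for volume $\epsilon_1$. For small $\delta$ the claim applies to $g$ on each of them.

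The rest of space is a union of dyadic cubes of one size. There we use (8) with $a=1$, at a cost $O((\epsilon_1+\delta)t^2)$, with a constant depending only on $f$ and $d$. Take $\epsilon_1$ and then $\delta$ small. The assertions about width and number of bins follow from the construction. **Q.E.D.**

The last lemma compares an arbitrary mesh with patterns.

**Lemma 5:** Let $f\in\mathcal F$ and $0<\eta<1$. For every small $r$ there are finitely many points $x$, nonoverlapping parallelepipeds $W_x$ of diameter $O(r)$, sets $V_x$ with $x\in V_x\subset W_x$, and polynomials $p_x$, with the following properties. All $W_x$ lie in a fixed compact subset of $\{\rho>0\}$, and all constants are independent of $r$, $x$ and $n$.

(i) $V_x$ is a parallelepiped at distance at least $cr$ from the complement of $W_x$, with $c>0$, and $\liminf_{r\to0}\sum\lambda(x)|V_x|\ge(1-\eta)^{d+1}\Lambda(f)$.

(ii) The derivatives of $f-p_x$ of order $i=0,1,2$ are $O(r^{2-i}\omega(r))$ on $W_x$.

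(iii) Every partition of $V_x$ into convex bodies satisfies
$$\sum_C\Big(\frac{f(x)}n+|C|\sigma_C(p_x)^2\Big)\ge(1-O(r))\,t^2\lambda(x)|V_x|.$$

**Proof:** At a point with $\rho(x)>0$, choose a basis of the tangent space of the contour that reduces $\frac12y^THy$ to $\pm q_j$. Add a vector conjugate to this space with respect to $\nabla^2f(x)$, normalized so that the derivative of $f$ along it is $\pm1$, with the same sign. The resulting matrix $L(x)$ can be chosen continuously near any given point, and
$$f(x+L(x)(y,z))=f(x)\pm\big(z+q_j(y)+b(x)z^2\big)+o(|y|^2+z^2)$$
for a continuous $b$. Comparing bordered determinants gives $|\det L(x)|=|B(x)|^{-1/2}$. Define
$$p_x(x+L(x)(y,z))=f(x)\pm\big(P_j+b(x)P_j^2\big).$$
This polynomial agrees with $f$ to second order at $x$, which gives (ii).

Choose finitely many disjoint closed cubes $T\subset\{\rho>0\}$ that carry nearly all of $\int\lambda$, and on each of which $L(x)$ is close to a constant matrix $L_T$. Put $E=[-\frac12,\frac12]^d$. For those $x\in rL_TZ^d$ with $W_x=x+rL_TE\subset T$, let $V_x=x+(1-\eta)rL(x)E$. If the approximations are close enough, then $V_x\subset x+(1-\eta/2)rL_TE$, and (i) follows.

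On $V_x$ we have $P_j=O(r)$, so the map $u\mapsto u+b(x)u^2$ has derivative $1+O(r)$ on the range of $P_j$. Since a variance is half the mean squared difference of two independent copies, $\sigma_C(p_x)^2\ge(1-O(r))\sigma_C(P_j)^2$. In the coordinates $(y,z)$, a finite partition of $V_x$ is a pattern, with price $f(x)|B(x)|^{1/2}/n$. Now (2) gives (iii). For an infinite partition the sum is infinite. **Q.E.D.**

These lemmas yield our main result.

**Theorem 1:** Let $d\ge2$ and $f\in\mathcal F$. Let $h_n\to0$ and $h_nn^{1/(d+5)}\to\infty$.

(a) For every $\delta>0$, the lower and upper limits as $n\to\infty$ of
$$\sup_{g\in\mathcal F,\ \|g-f\|\le\delta}n^{4/(d+5)}R_n(g,h_n)$$
are at least $\Lambda(f)$, and both tend to $\Lambda(f)$ as $\delta\to0$.

(b) If in addition $h_n^2\omega(h_n)=o(n^{-2/(d+5)})$, then
$$R_n(f,h_n)=\Big(\int\kappa_{d,j(x)}\,(f^2|B|)^{2/(d+5)}dx+o(1)\Big)\,n^{-4/(d+5)}.$$

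(c) Without that additional condition,
$$\frac{J(f)}{116^2}\le\int\gamma_{d,j(x)}^2\rho\le\liminf\frac{R_n(f,h_n)}{t^2}\le\limsup\frac{R_n(f,h_n)}{t^2}\le\Lambda(f)\le\frac32J(f).$$
These bounds also hold for $R_n(f,\infty)$, provided that almost no point of $\{\rho>0\}$ lies on a line segment along which $f$ is constant.

**Proof:** All upper bounds follow from Lemmas 3 and 4, and the first inequality in (c) is (3).

For the lower bound in (a), take the objects of Lemma 5. Choose cutoff functions $\chi_x$ with values in $[0,1]$, equal to one on $V_x$, supported inside $W_x$, and with $i$th derivatives $O(r^{-i})$. Put
$$g_r=Z_r^{-1}\Big(f+\sum\chi_x(p_x-f)\Big),$$
where $Z_r$ makes the integral one. By (ii), $Z_r\to1$ and $\|g_r-f\|\to0$ as $r\to0$, and $g_r\in\mathcal F$ for small $r$.

Fix such an $r$. Once $h_n<cr$, a bin meeting $V_x$ lies in $W_x$. It therefore meets no other $V_{x'}$, and the mean of $g_r$ on it is $f(x)$ up to a factor tending to one with $r$. On $V_x$ we have $g_r=p_x/Z_r$. Intersect the bins with $V_x$ and apply (iii). Up to a factor tending to one with $r$, the cost is at least $t^2\sum\lambda(x)|V_x|$. Let $n\to\infty$, then $r\to0$, then $\eta\to0$.

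For (b), subadditivity of $\omega$ lets us choose $r=r_n\to0$ with $r_n/h_n\to\infty$ and $r_n^2\omega(r_n)=o(t)$. Again a bin meeting $V_x$ lies in $W_x$. By (ii), $f=p_x+o(t)$ uniformly there. So on each piece $C$ of $V_x$,
$$\sigma_C(f)^2\ge(1-\eta)\sigma_C(p_x)^2-o(t^2).$$
Sum (iii) over $x$, and let $\eta\to0$.

For (c), consider any sequence of meshes of width at most $h_n$. Let $C=C_n(x)$ be the bin containing $x$. The cost is $\int\Phi_n$, where $\Phi_n(x)=S(C)/|C|$. Suppose $\rho(x)>0$, and put $v=|B(x)|^{1/2}|C|$ and $s=t\rho(x)^{1/2}$. Lemma 2 gives
$$\Phi_n(x)\ge(1-o(1))\big(s^{D+2}/v+\gamma_{d,j}^2v^{2/D}\big)\ge(1-o(1))\gamma_{d,j}^2s^2,$$
as one sees by considering $v\le s^D$ and $v>s^D$ separately. Fatou's lemma gives the lower bound.

When the width is unrestricted, pass to a subsequence along which the cost divided by $t^2$ converges to its lower limit, which we may suppose finite. The squared bias tends to zero, so we may also suppose that $f_{C_n(x)}\to f(x)$ almost everywhere. Fix such an $x$, with $\rho(x)>0$ and on no segment of constancy. It suffices to show that $C_n(x)$ shrinks to $x$ along any subsequence on which $\Phi_n(x)/t^2$ is bounded. Along it, $\sigma_C(f)\to0$.

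A slab of thickness $a$ perpendicular to a diameter of $C$ contains at most the fraction $da/\operatorname{diam}C$ of its volume. Since $f$ vanishes at infinity, unbounded diameters would force $f_C\to0$ along a subsequence. So the diameters are bounded. Let $C_\infty$ be any Hausdorff limit of the bins. The homothetic copy of $C$ with ratio $\epsilon$ about any of its points has mean within $\epsilon^{-d/2}\sigma_C(f)$ of $f_C$. Hence $f$ is constant on the convex set $C_\infty$, which must therefore be $\{x\}$. **Q.E.D.**

Sequences $h_n$ as in (b) exist for every $f\in\mathcal F$. If the Hessian is Lipschitz, the extra condition is $h_n=o(n^{-2/(3d+15)})$. Terrell's optimal grids have width of order $n^{-1/(d+2)}$, so they are among the competitors in every part of the theorem.

The segment condition in (c) holds for every real analytic $f\in\mathcal F$, since such a function would otherwise be a positive constant on a whole line. It also holds when $j=0$ throughout $\{\rho>0\}$. In that case Lemma 3 shows that the bounds $\gamma_{d,0}^2J(f)$ and $\kappa_{d,0}J(f)$ differ by a factor of at most $\pi^2/6+o(1)$ as $d\to\infty$.

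Two questions remain open here. We have not evaluated the constants $\kappa_{d,j}$ exactly. Nor have we shown that the limit in (b) exists for every $f$ when its extra width condition is dropped.

## 3. Choosing the Bins

Rectangles are the customary bins, and for them the problem can be solved explicitly. Rectangles of different orientations leave gaps, so we allow a few bins of other shapes. Call a sequence of meshes **nearly rectangular** if its width tends to zero and the integral of $\rho$ over its nonrectangular bins tends to zero. The rectangles may have any orientation.

**Theorem 2:** Let $f\in\mathcal F$ and
$$\kappa_d^{rect}=\frac{d+5}2\big(48\cdot360^{(d-1)/2}\big)^{-2/(d+5)}.$$
Every nearly rectangular sequence has $\liminf n^{4/(d+5)}IMSE\ge\kappa_d^{rect}J(f)$, and some such sequence attains this value as a limit.

**Proof:** Let $C$ be a rectangle with edges $a_i$, shrinking to a point $x$ with $\rho(x)>0$. Apply Bessel's inequality to the product Legendre polynomials of degrees one and two, and integrate by parts. This gives
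$$\sigma_C(f)^2\ge\frac1{12}\sum_ia_i^2\bar f_i^2+\frac1{720}\sum_ia_i^4\bar f_{ii}^2+\frac1{144}\sum_{i<k}a_i^2a_k^2\bar f_{ik}^2,$$
where each barred quantity is an average of the indicated derivative against a probability density on $C$.

Put $g'=(a_i\bar f_i)$ and $H'=(a_ia_k\bar f_{ik})$. Their bordered determinant is $|C|^2(B(x)+o(1))$. Its absolute value is at most $|g'|^2(\|H'\|_F^2/m)^{m/2}$, where $\|\cdot\|_F$ is the Frobenius norm. Let $u=|g'|^2/12$, $v=\|H'\|_F^2/720$ and $w=f_C/(n|C|)$. The weighted arithmetic–geometric mean inequality gives
$$\frac{S(C)}{|C|}\ge w+u+v\ge\frac{d+5}2\Big[\Big(\frac w2\Big)^2u\Big(\frac{2v}m\Big)^{m/2}\Big]^{2/(d+5)}\ge(\kappa_d^{rect}-o(1))\rho(x)t^2.$$
Every subsequence of the meshes has a further subsequence along which almost every point of $\{\rho>0\}$ eventually lies in a rectangle. Fatou's lemma gives the lower bound.

For attainment we modify Lemma 4, with $g=f$, at points where $\rho(x_0)>0$. Let $H_1,\dots,H_m$ be the eigenvalues of $H$, and put $u=2\kappa_d^{rect}\rho(x_0)/(d+5)$. Use as pattern a single rectangle, centered at the origin and aligned with the gradient and the eigenvectors of $H$, with edges

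$$b=\frac{\sqrt{12u}}{|\nabla f|},\qquad a_i=\frac{(360u)^{1/4}}{|H_i|^{1/2}}. \tag{9}$$

Its rate is $2u+u+mu/2=\kappa_d^{rect}\rho(x_0)$.

In each block contained in $V$, replace the shear by the following operation. Rotate the block about its center through an angle $O(\eta)$, so that its short axis follows the gradient there. Shrink it by a factor $1-O(\theta)$, so that it fits in the original block. Slice it perpendicular to the gradient at spacing $bt$. The slices are rectangles, and the same Taylor expansion bounds their cost by $(\kappa_d^{rect}\rho(x_0)+O(\theta))t^2$ per unit volume of the block.

The remainder of the block has relative volume $O(\theta)$, and splits into at most $2d$ convex pieces. Slice these in the same direction at spacing $\theta^{-1/3}t$. Their squared bias and their variance are both $O(\theta^{1/3})t^2$ per unit volume of the block.

All other parts of space are treated as in Lemma 4, and carry an arbitrarily small part of $\int\rho$. Letting the tolerances tend to zero slowly completes the proof. **Q.E.D.**

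Formula (9) is the counterpart of Terrell's optimal bin matrix: the bin has thickness $bt$ and sides $a_i\sqrt t$ along the principal directions of the contour. Since $\kappa_d^{rect}\sim d/720$, while every $\kappa_{d,j}$ lies between absolute constants, insisting on rectangles costs a factor of order $d$.

The meshes so far depend on the unknown density. The following procedure removes this dependence; we make no claim that it is fast. Fix $h_n$ as in Theorem 1. From the first $n'=\lfloor n/\log n\rfloor$ observations, form a kernel estimate $\tilde f$ with bandwidth $\sqrt t$. The kernel is bounded and compactly supported, has integral one, and has vanishing moments of orders one and two. Let $\bar f$ be the step function obtained by averaging $\tilde f$ over a cubical grid of side $\ell=(\log n)^{-d-2}$ and taking the positive part. Put $T_n=[-\lceil\log n\rceil,\lceil\log n\rceil]^d$.

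Consider the meshes of width at most $h_n$ that refine the integer grid, with at most $t^{-D}\log n$ bins in each unit cube of $T_n$ and at most $c_dt^{-D}$ in each other unit cube. Among them choose one that minimizes, to within $t^3$,

$$\sum_C|C|\,\sigma_C(\tilde f)^2+\frac1n\sum_{C\subset T_n}\bar f_C. \tag{10}$$

Form the histogram of the remaining observations on this mesh. To make the choice measurable, first replace $\tilde f$ by the first member of a fixed dense sequence in $L^2$ lying within distance $t^2$ of it.

**Theorem 3:** For every $f\in\mathcal F$, the error of this procedure under the density $g$ satisfies
$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \sup_{g\in\mathcal F,\ \|g-f\|\le\delta}n^{4/(d+5)}IMSE(g)=\Lambda(f).$$
No histogram whose mesh has width at most $h_n$, and is independent of the observations it counts, has a smaller value.

**Proof:** The lower bound follows from Theorem 1(a), by conditioning on the mesh.

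For the upper bound put $\Delta=\|\tilde f-g\|_2$. The integrated variance of the kernel estimate is $O(1/(n't^{d/2}))=O(t^{5/2}\log n)$. Its bias has $L^2$ norm at most a multiple of $t$ times the $L^2$ modulus of continuity of $\nabla^2g$ at scale $\sqrt t$. Hence, uniformly in $g$,
$$E\Delta^2=O(\delta^2t^2)+o(t^2).$$

For every mesh, the square root of the first sum in (10) is the $L^2$ distance from $\tilde f$ to the step functions on that mesh. It therefore differs by at most $\Delta$ from the corresponding distance for $g$.

Also $\sup|\bar f-g|\le O(\ell)+\ell^{-d/2}\Delta$. So, for all meshes under consideration at once, the second term of (10) differs from $n^{-1}\sum_Cg_C$ by at most a constant times
$$t^2(\log n)^{d+1}(\ell+\ell^{-d/2}\Delta)+t^2\sum_{Q\not\subset T_n}M_Q(g).$$
This has expectation $O(\delta t^2)+o(t^2)$.

Fix $\epsilon\in(0,1)$ and take $\delta$ small. For large $n$ the mesh of Lemma 4 is a candidate. Comparing the chosen mesh with it, and using $(a+\Delta)^2\le(1+\epsilon)a^2+(1+1/\epsilon)\Delta^2$ twice, we bound the expected cost by
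$$\big((1+\epsilon)^2(\Lambda(f)+\epsilon)+O(\delta+\delta^2/\epsilon)+o(1)\big)t^2.$$
Counting only $n-n'$ observations multiplies the variance by $1+o(1)$. Let $\delta\to0$, then $\epsilon\to0$. **Q.E.D.**

## 4. Some Examples

For the standard normal density, $H=-fI$, so $|B|=|x|^2f^{d+1}$ and $j=0$ away from the origin. With $a=(2d+6)/(d+5)$ and $b=2/(d+5)$, integration gives
$$J(f)=(2\pi)^{-da/2}\Big(\frac{2\pi}a\Big)^{d/2}\Big(\frac2a\Big)^b\frac{\Gamma(d/2+b)}{\Gamma(d/2)}.$$
In three dimensions $J(f)\approx0.153$ and $\kappa_3^{rect}\approx0.349$. The best nearly rectangular histogram thus has asymptotic error $0.053\,n^{-1/2}$, against $0.058\,n^{-2/5}$ for the best affine grid.

Terrell's second example adds standard normal noise in $R^3$ to a point on a circle of radius $4$, which we take to be uniformly distributed. At a point in the plane of the circle, at distance $r$ from its center, the form $H$ has eigenvalues $r^{-1}\partial f/\partial r$ and $-f$. The contours are therefore saddles on the inner side of the ring, where $f$ increases with $r$, and have index zero on the outer side. Both $\kappa_{3,0}$ and $\kappa_{3,1}$ enter $\Lambda(f)$. The density is analytic and belongs to $\mathcal F$, so the bounds of Theorem 1(c) hold over all convex meshes, with no condition on their width.

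## 5. Acknowledgments

Several of the devices used here come from other work. Slicing small cubes across the gradient is due to Kochurov(1995) and Davydov(2012). Defining a universal constant by a model problem, and assembling local solutions, follows Zador(1982) and Ludwig(1999). Zador also used random cell centers to bound such constants. The radial argument leading to (7) is of the kind used for convex quadratics by Böröczky(2000) and by Gorodzha, Hoehner and Kur(2026). Taking the worst case over small neighborhoods follows Hájek(1972).

## 6. Bibliography

Böröczky, K.(2000), "Polytopal Approximation Bounding the Number of k-Faces". *Journal of Approximation Theory*, 102 263-285.

Davydov, O.(2012), "Approximation by Piecewise Constants on Convex Partitions". *Journal of Approximation Theory*, 164 346-352.

Davydov, O., Kozynenko, O., and Skorokhodov, D.(2020), "Optimal Approximation Order of Piecewise Constants on Convex Partitions". *Journal of Complexity*, 58; arXiv:1904.09005.

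Gorodzha, Y., Hoehner, S., and Kur, G.(2026), "Approximating the Euclidean Ball by Polytopes: Surprising Rates in High Dimensions". arXiv:2610.34651.

Hájek, J.(1972), "Local Asymptotic Minimax and Admissibility in Estimation". *Proceedings of the Sixth Berkeley Symposium*, 1 175-194.

Hüsemann, J. A., and Terrell, G. R.(1991), "Optimal Parameter Choice for Error Minimization in Bivariate Histograms". *Journal of Multivariate Analysis*, 37 85-103.

Klemelä, J.(2009), "Multivariate Histograms with Data-dependent Partitions". *Statistica Sinica*, 19 159-176.

Kochurov, A. S.(1995), "Approximation by Piecewise Constant Functions on the Square". *East Journal on Approximations*, 1 463-478.

Kogure, A.(1987), "Asymptotically Optimal Cells for a Histogram". *The Annals of Statistics*, 15 1023-1030.

Ludwig, M.(1999), "Asymptotic Approximation of Smooth Convex Bodies by General Polytopes". *Mathematika*, 46 103-125.

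Schneider, R.(2014), *Convex Bodies: The Brunn–Minkowski Theory*, second edition, Cambridge University Press.

Scott, D. W.(1979), "On Optimal and Data-based Histograms". *Biometrika*, 66 605-610.

Scott, D. W.(1988), "A Note on Choice of Bivariate Histogram Bin Shape". *Journal of Official Statistics*, 4 47-51.

Terrell, G. R.(1985), "Projection Pursuit via Multivariate Histograms". *Rice University Technical Report* 85-7.

Zador, P. L.(1982), "Asymptotic Quantization Error of Continuous Signals and the Quantization Dimension". *IEEE Transactions on Information Theory*, 28 139-149.
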